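# How much can memory help hard thresholding? The sharp exponent 3/2 for the iterative alternating direction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative alternating direction (IAD) algorithm of Song and Xia adds to iterative hard thresholding (IHT) a memory of past residuals, governed by a parameter γ. This paper determines how much the memory can gain in the worst case. Suppose that IAD keeps r entries, the signal is s-sparse, and the restricted condition number is at most κ. IHT is known to need r/s of order κ². First, for every fixed step size, every γ > 0, large κ and sufficiently large r, we construct noiseless instances with r/s ≥ cκ^{3/2} on which IAD, started at zero, never finds the support. Second, for every fixed step size at most 1/3 and γ = κ^{-1/4}, we prove stable recovery at a linear rate when r/s ≥ Cκ^{3/2}. For these step sizes the memory thus lowers the exponent from 2 to 3/2, and no choice of γ lowers it further.

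## I. Introduction

Compressed sensing asks for an s-sparse vector x ∈ ℝⁿ given measurements y = Ax. IHT [1] alternates a gradient step with the operator H_r, which keeps the r largest entries in magnitude. When A is poorly conditioned on sparse vectors, r must exceed s. The ratio r/s that an algorithm needs is a standard measure of its strength.

In terms of the restricted condition number κ, Jain, Tewari and Kar [2] showed that a ratio O(κ²) suffices for IHT. Liu and Barber [3] and Axiotis and Sviridenko [4] gave matching lower bounds by exhibiting bad fixed points. These two papers also attain O(κ), by changing the thresholding operator and by adaptively regularizing the objective, respectively.

In [5], Song and Xia derived IAD from the alternating direction method of multipliers (ADMM). IAD retains H_r and adds a geometrically weighted sum of past gradients. In their experiments, with γ = 0.1, it clearly outperforms IHT. Their guarantee, however, needs a restricted isometry constant below 1/√3 and is strongest at γ = 1, where IAD is essentially IHT. They leave the best value of γ open.

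In this paper we find a value of γ that is optimal in the worst case, up to constant factors in r/s. The main result is a lower bound of order κ^{3/2} for all γ. The fixed-point obstruction weakens as γ decreases, so we construct long periodic orbits and show that they can be reached from zero. We also prove a matching guarantee. Optimally tuned IAD therefore lies strictly between IHT and the modified algorithms of [3], [4].

Three ideas are borrowed. The energy in Lemma 1 is of the kind used for convex ADMM in [6]. Inequality (5) is a form of the relative concavity bound of [3]. Prescribing a trajectory and then fitting a problem to it comes from performance estimation [7], [8], and was used in [9] to produce cycles of the heavy-ball method.

*Notations:* ‖·‖ is the Euclidean or spectral norm, ⪯ is the semidefinite order, and 1_I is the indicator of I. The positive constants c and C may change from line to line. The general model is

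$$y=Ax_S+e',$$

where S indexes the s largest entries of x in magnitude and e′ collects the noise and the sparsity defect.

## II. Reformulation of the IAD iteration

Let μ > 0 be the step size. Put

$$b=\frac1{1+\gamma},\quad \Phi=\sqrt\mu\,A,\quad \eta=\sqrt\mu\,e',\quad d(k)=x(k)-x_S,\quad \varrho(k)=\Phi d(k)-\eta .$$

Merging the two memory vectors of [5] with the gradient, IAD with sparsity input r becomes

$$v(k)=b\,v(k-1)-\Phi^T\big(\varrho(k)-\tfrac12\varrho(k-1)\big),\qquad x(k+1)=H_r\big(x(k)+v(k)\big),\tag{1}$$

where x(−1) = x(0) and v(−1) = 0. Without noise, (1) depends on A and μ only through M = μAᵀA.

Let p(k) = x(k−1) + v(k−1) − x(k) be the part discarded by H_r. Then v(k) = −Φᵀz(k), where z(0) = ϱ(0)/2 and, for k ≥ 1,

$$z(k)=bz(k-1)+\varrho(k)-\tfrac12\varrho(k-1),\qquad d(k)+p(k)=d(k-1)-\Phi^Tz(k-1).\tag{2}$$

**Lemma 1.** *Let 0 < γ ≤ 1. Consider any solution of (2), with ϱ = Φd − η, whose increments satisfy ‖Φ(d(k) − d(k−1))‖² ≤ (2/3)‖d(k) − d(k−1)‖². Put u(k) = z(k) − ϱ(k)/2 and*

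$$E(k)=\tfrac12\|d(k)\|^2+\|u(k)\|^2/b,$$

$$f(k)^2=\|d(k)-d(k-1)\|^2+\|\varrho(k)\|^2+\gamma\|u(k)\|^2+\gamma\|z(k-1)\|^2+\|\eta\|^2/\gamma .$$

*Then, with absolute constants,*

$$\varrho(k)=2\big(u(k)-u(k-1)\big)+2(1-b)z(k-1),\tag{3}$$

$$E(k)-E(k-1)+cf(k)^2\le-\langle p(k),d(k)\rangle+C\|\eta\|^2/\gamma.\tag{4}$$

## III. Theoretical analysis

This section states the results. All proofs are in the supplementary.

**Definition 1.** The restricted isometry constant δ_ℓ is the least δ such that (1−δ)‖z‖² ≤ ‖Az‖² ≤ (1+δ)‖z‖² for all ℓ-sparse z. Put κ_ℓ = (1+δ_ℓ)/(1−δ_ℓ) if δ_ℓ < 1, and κ_ℓ = ∞ otherwise.

**Theorem 1 (lower bound).** *For every μ > 0 there are κ₀ and C with the following property. Let κ ≥ κ₀ and γ > 0, and let r be sufficiently large in terms of μ, κ and γ. Then there are a matrix A with κ_{3r} ≤ κ and a signal x with*

$$\|x\|_0\le \frac{C\,r}{\max\{\kappa^{3/2},\ \min(\gamma,1)^2\kappa^2\}}$$

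*such that, for y = Ax and x(0) = 0, some index of supp(x) is never selected by IAD. The run does not depend on how ties are broken.*

**Theorem 2 (upper bound).** *For every μ ∈ (0, 1/3] there are c and C with the following property. Suppose that κ_{2r} ≤ κ, that 1/κ ≤ γ ≤ 1, and that*

$$r\ge C\big(\gamma^2\kappa^2+\kappa/\gamma^2\big)s .$$

*Then, from every r-sparse x(0), IAD satisfies*

$$\|x_S-x(k)\|\le Ce^{-ck/\kappa}\|x_S-x(0)\|+C\sqrt{\kappa/\gamma}\,\|e'\| .$$

The step size μ = 1/3 is one of the two tested in [5]. Since κ/γ² ≤ γ²κ² exactly when γ ≥ κ^{-1/4}, the theorems combine as follows.

**Corollary 1.** *Fix μ ∈ (0, 1/3]. Let R(κ, γ) be the infimum of the numbers R such that noiseless IAD from zero converges to every s-sparse signal whenever r ≥ Rs and κ_{2r} ≤ κ. For large κ, up to factors depending only on μ,*

$$R(\kappa,\gamma)\asymp\gamma^2\kappa^2\quad(\kappa^{-1/4}\le\gamma\le1),\qquad \inf_{\gamma>0}R(\kappa,\gamma)\asymp\kappa^{3/2}.$$

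## IV. Examples

The instances of Theorem 1 come from periodic solutions of the noiseless recursion (1), which we call *orbits*. An orbit is *strict* if the r-th largest magnitude in x(k) + v(k) always exceeds the next one. Replacing H_r at each step by restriction to the orbit's support gives an affine recursion, the *frozen system*. The orbit is *stable* if all solutions of the homogeneous frozen system decay exponentially.

Fix 0 < B ≤ 1/2. An *(a, r, s)-trap* consists of:

- a matrix 0 ≺ M ⪯ BI with zᵀMz ≥ a‖z‖² for all 7r-sparse z;
- an s-sparse signal x;
- a strict, stable orbit that never selects some index of supp(x).

**Lemma 2.** *If 0 < a ≤ B/3 and 1 ≤ r ≤ (γ/(3a(1+γ)))², there is an (a, r, 1)-trap.*

**Lemma 3.** *There is c > 0, depending only on B, such that for every even L ≥ 1/c and every 0 < γ ≤ c/L there is a (cL⁻⁴, r, s)-trap with r/s ≥ cL⁶.*

**Lemma 4.** *Suppose that an (a, r₀, s₀)-trap exists, with a ≤ B/3. For every sufficiently large r there are a matrix 0 ≺ M′ ⪯ 2BI and a signal with at most 2rs₀/r₀ nonzero entries such that the following hold. Every 3r-sparse z satisfies zᵀM′z ≥ (a/20)‖z‖². IAD from zero has no ties at the threshold and never selects one of the nonzero entries of the signal.*

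The orbit of Lemma 2 is a fixed point. That of Lemma 3 has period 2L. During half of the period the threshold rises and falls, and the missed entries supply energy through the right side of (4). During the other half the threshold is low, and a few slots run through many false indices. The time average of the error is then no longer sparse, so A can nearly annihilate it and the memory does not detect it.

These are worst-case examples, and their signals have a large dynamic range. Their matrices are square. Adding a wide diagonal block that satisfies the same isometry bound, with zero signal on it, makes the system underdetermined without changing the run.

## V. Conclusions

For fixed μ ≤ 1/3, the best sparsity ratio of IAD has order κ^{3/2}, attained at γ = κ^{-1/4}. No other fixed step size improves the exponent. The exact order of R(κ, γ) for γ ≪ κ^{-1/4} remains open, as do the same questions for the variants NIAD and ADP of [5].

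## Supplementary: proofs

### A. Proof of Lemma 1

Write d′ = d(k) − d(k−1), u′ = u(k) − u(k−1) and z = z(k−1). By (2), u(k) = bz + Φd′/2. Subtracting u(k−1) gives (3).

Take the inner product of the second equation of (2) with d(k), and use these two identities. This gives

$$E(k)-E(k-1)+\tfrac12\|d'\|^2+\frac{\|u'\|^2-\langle\Phi d',u'\rangle}{b}+2(1-b)\|z\|^2=-\langle p(k),d(k)\rangle-\langle z,\eta\rangle .$$

We have ⟨Φd′, u′⟩ ≤ (3/4)‖u′‖² + (2/9)‖d′‖², b ≥ 1/2 and 2(1−b) ≥ γ. So the last three terms on the left total at least ‖d′‖²/18 + ‖u′‖²/4 + γ‖z‖². By the two identities, a constant multiple of this quantity bounds ‖ϱ(k)‖² + γ‖u(k)‖². Finally, |⟨z, η⟩| ≤ γ‖z‖²/2 + ‖η‖²/(2γ). ∎

### B. Proof of Theorem 2

Constants depend only on μ. Lemma 1 applies because the increments are 2r-sparse and μ(1+δ_{2r}) ≤ 2/3.

Fix k ≥ 1. Let τ be the r-th largest magnitude in x(k), and put θ = √r τ and N = ‖d(k)‖. Since (r−s)τ² ≤ N² and r ≥ 2s, we have θ ≤ √2 N. The entries of p(k) are at most τ in magnitude, and only indices in S contribute to ⟨p(k), d(k)⟩. Hence

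$$G(k):=-\langle p(k),d(k)\rangle\le\sqrt{s/r}\;\theta N.\tag{5}$$

Let T₀ = ⌊1/γ⌋. For k > T₀ define the maximal function

$$F=F(k)=\max_{1\le T\le T_0+1}\frac1T\sum_{k-T<j\le k}f(j).$$

We claim that

$$\theta N\le C\big(\gamma\kappa+\sqrt\kappa/\gamma\big)F^2.\tag{6}$$

Assume τ > 0. Let T₁ be the largest integer in [0, T₀] with T₁³F² ≤ θ²/8. Take 1 ≤ T ≤ T₁ and k−T < j ≤ k. Then ‖x(j) − x(k)‖ ≤ TF ≤ N/2. So x(j) misses at most T²F²/τ² indices of supp x(k), and has at most that many other indices.

It follows that the sum of these T vectors d(j) has norm at least TN/2, and has at most s + r + r/8 ≤ 2r nonzero entries. Apply the restricted isometry bound to this sum and telescope (3). Since T ≤ 1/γ, we obtain

$$TN\le C\sqrt{\kappa/\gamma}\,\big(F+f(k-T)\big).$$

Averaging over T = 1, …, T₁ gives

$$(T_1+1)N\le C\sqrt{\kappa/\gamma}\,F.$$

This also holds if T₁ = 0, because N ≤ C√κ f(k).

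If T₁ = T₀, then θN ≤ √2N² ≤ CγκF². Otherwise θ ≤ C(T₁+1)^{3/2}F and T₁ + 1 ≤ 1/γ, so θN ≤ C√κF²/γ. This proves (6).

Next, E(k) ≤ Cκf(k)². So for λ = 1 + c′/κ with c′ small, (4) yields

$$\lambda E(k)-E(k-1)+cf(k)^2\le G(k)+C\|\eta\|^2/\gamma .$$

Multiply by λ^{k−1} and sum over 1 ≤ k ≤ K. Since λ^{T₀} ≤ C, the Hardy–Littlewood maximal inequality on ℓ² gives

$$\sum_{T_0<k\le K}\lambda^kF(k)^2\le C\sum_{1\le k\le K}\lambda^kf(k)^2.$$

By (5), (6) and the hypothesis on r, the terms G(k) with k > T₀ are absorbed by the left side.

For k ≤ T₀, (5) gives G(k) ≤ γE(k)/2, so (4) gives E(k) ≤ C(E(0) + ‖η‖²/γ²). These terms G(k) therefore contribute at most C(E(0) + ‖η‖²/γ²) in total. Hence

$$E(K)\le C\lambda^{-K}E(0)+C\kappa\|\eta\|^2/\gamma .$$

Since u(0) = 0, the theorem follows. ∎

### C. Proof of Lemma 2

In ℝ^{r+1}, let x be the first basis vector, and let w have entries 0, r^{-1/2}, …, r^{-1/2}. In the orthonormal pair (x, w), let

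$$M=\frac12\begin{pmatrix}B+a&B-a\\B-a&B+a\end{pmatrix},$$

and let M = BI on the orthogonal complement. Then aI ⪯ M ⪯ BI.

Take x(k) = ((B−a)/(B+a))w for all k. Its nonzero entries are at least 1/(2√r). The corresponding constant velocity is

$$v=-\frac{Md}{2(1-b)}=\frac{1+\gamma}{\gamma}\cdot\frac{aB}{B+a}\,x,$$

whose norm is at most 1/(3√r). This is a strict fixed point that misses the first index.

In the homogeneous frozen system, the selected block splits into scalar recursions with characteristic polynomial

$$\lambda^2-(1+b-g)\lambda+b-g/2,\qquad 0<g\le1/2.\tag{7}$$

This polynomial is positive at ±1 and its constant term lies in (−1, 1). Both roots therefore lie in the open unit disc. The remaining velocity coordinate is driven by this block and is damped by the factor b. So the orbit is stable. ∎

### D. A useful lemma

In Subsections D and E, let P = 2L and regard vectors in ℝ^P as periodic sequences. Products of sequences are pointwise. Let (Qf)(k) = f(k−1), and put

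$$\Delta=I-Q,\quad \Omega=(\Delta^T\Delta)^+,\quad J=\mathbf 1\mathbf 1^T,\quad W=(Q-\tfrac12Q^2)(I-bQ)^{-1},$$

where ⁺ denotes the pseudoinverse. These matrices are circulant, and W is invertible. We write q for an eigenvalue of Q and $\hat f(q)=\sum_{0\le k<P} f(k)q^k$. If γL ≤ 1 and q ≠ 1, then |1−q|/2 ≤ |1−bq| ≤ 2|1−q|, so

$$1/4\le|1-q|\,|W(q)|\le3.\tag{8}$$

**Lemma 5.** *Let g ∈ (0, 1/2) be transcendental. There are K, ε ∈ (0, g²), ζ ∈ (1, 2), c and C, depending only on g, with the following property. Put ν = 1 − ε/8. If L ≥ 1/c and γL ≤ c, there are ξ, π ∈ ℝ^P such that:*

*(a) ξ is supported on [0, K), where ζ² ≤ ξ ≤ C and π = 0. Everywhere, |π| ≤ ζ⁻².*

*(b) π + ν(Δ + εΔΩ + gW)ξ is a constant sequence.*

*(c) On the unit circle $|\hat\xi(q)|\ge c$, and $g|\hat\xi(q)|\ge1/2$ if also |1−q| ≤ c.*

*(d) |Δπ(k)| ≤ 2/L and |Δ²π(k)| ≤ C/L² for K+3 ≤ k < P.*

*Proof.* Put h = g/2 and χ(q) = 1 − (2+ε−g)q + (1−h)q². Let α(k) be the Taylor coefficients of 1/χ, with α(−1) = 0. Then ω(k) = α(k) − (1−h)α(k−1) satisfies

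$$\omega(0)=1,\qquad\omega(k+1)=\omega(k)-(h-\varepsilon)\alpha(k).$$

First take ε = 0. Induction gives ω(k)² + h(1−h)α(k−1)² = (1−h)^k. So there is a first K with α(K) < 1. For k ≥ 1, α(k) is a polynomial in g with rational coefficients and value k+1 at g = 0, so α(k) ≠ 1. Therefore

$$\alpha(k)>1\ \ (0<k<K),\qquad|\alpha(K)|<1,\qquad-1<\omega(K)<h .$$

The polynomial $\sum_{k<K}\alpha(k)q^k$ has no zero on the unit circle. Indeed, such a zero would be shared with its reversal. With K fixed, their resultant is a polynomial in g with rational coefficients. It is nonzero at g = 0, because by the Eneström–Kakeya theorem $\sum_{k<K}(k+1)q^k$ has all its zeros in the open unit disc. Hence it is nonzero at our g.

Fix ε > 0 small enough to preserve these properties. Then $g\sum_{k<K}\alpha(k)\ge2(1-\omega(K))>1$.

Let Z = Δ + εΔΩ + gW. Since Δ²Ω = −Q + J/P, we have ΔZ = χ(Q) − U, where

$$U=g(Q-\tfrac12Q^2)\sum_{j=1}^{P}\frac{(1-b)b^{j-1}}{1-b^P}Q^j-\frac{\varepsilon}{P}J .$$

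Every entry of U equals (h − ε + O(γL))/P.

Choose ξ supported on [0, K), with ξ(0) = 1 and (ΔZξ)(k) = 0 for 0 < k < K. This linear system is an O(1/L) perturbation of a unit triangular one, so ξ = α + O(1/L) on [0, K).

Put π = ν((Zξ)(0)**1** − Zξ), which vanishes on [0, K). Summing Δπ = ν(U − χ(Q))ξ gives π(K)/ν = α(K) + O(1/L) and

$$\pi(k)/\nu=\omega(K)+(1-\omega(K))k/P+O(\gamma L+1/L)\qquad(K<k<P).$$

Multiply both ξ and π by ν^{-1/2}, and take ζ = ν^{-1/8}. For small c, (a)–(c) follow.

In the range of (d), only Uξ contributes, and the lags involved do not wrap around. Consecutive coefficients of the geometric sum differ by O(γ/L). This gives (d). ∎

### E. Proof of Lemma 3

We prescribe the orbit first and construct M afterwards. View each coordinate of d and p as a periodic sequence, and put V = Δd + p, so that V(k) = v(k−1). The first equation of (1) is then equivalent to

$$V=-W(Md),\tag{9}$$

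where M acts on coordinates and W on time.

We choose a small transcendental g, then a large perfect square t, then a large L. Put θ = t^{-1/2}. Constants C₀ are absolute, c and C may depend on g and B, and c_t and C_t may also depend on t. Take ξ and π from Lemma 5, and define the circulant matrix

$$X=\sum_{i}(Q^i\xi)(Q^i\xi)^T,$$

whose symbol is $|\hat\xi|^2$.

**Step 1: the threshold.** Put

$$\tau_k=t+k(L-k)/L\quad(0\le k\le L),\qquad\tau_k=t\quad(L\le k<2L).$$

Then |Δτ| ≤ 1 and τ ≤ L/2. For 1 ≤ j ≤ L/2 we have τ_j ≥ t + j/2, so $\sum_j\tau_j^{-2}\le2/t$. For these j define

$$I_j=\{k:\tau_k\ge\tau_j\}=[j,L-j],\qquad N_j=\{0\le k\le L:\min(k,L-k)\le j+K\}.$$

Hardy's inequality, applied from each end of [0, L], gives

$$\sum_{j=1}^{L/2}\tau_j^{-2}\Big(\sum_{k\in N_j}|\varphi(k)|\Big)^2\le C_0\|\varphi\|^2.\tag{10}$$

**Step 2: clipping the pulses.** A pulse starting at time i will have size τ_i. Its discarded part must be clipped where the threshold is lower. The normalized amount removed is

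$$e_i=\psi_i\,Q^i\pi,\qquad\psi_i=(1-\zeta\tau/\tau_i)_+ .$$

It is zero unless 0 < i < L.

Use the submultiplicative norm ‖f‖_* = ‖f‖_∞ + ‖Δf‖₁. Since τ is unimodal and ‖Δ²τ‖₁ ≤ C₀,

$$\|\psi_i\|_*\le C_0,\qquad\|\Delta\psi_i\|_*+\|\psi_i-\psi_{i-1}\|_*\le C_0/\tau_i.$$

For large t, both ψ_i and ψ_{i−1} vanish within distance K+5 of i. Lemma 5(a),(d) and the product rule give

$$\|\Delta e_i\|_*+\|e_i-e_{i-1}\|_*\le C/\tau_i,\tag{11}$$

$$|\Delta e_i|\le 2/L+(2/\tau_i)1_{N_{\min(i,L-i)}}\qquad(0<i<L).$$

Consequently $\sum_i\langle\Delta e_i,\varphi\rangle^2\le C_0\|\varphi\|^2$ by (10), and $\sum_i\|\Delta^2e_i\|^2\le C/t$ by (11).

Split a test vector into its constant part, its frequencies with 0 < |1−q| ≤ c, and the rest. Use |e_i| ≤ 1 on the first part, the first bound on the second part, and the second bound on the third. With Lemma 5(c) and t large, we get

$$\sum_ie_ie_i^T\preceq C_0g^2\,\Omega X+C_0LJ.\tag{12}$$

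Next we rewrite the matrix $\Gamma=\sum_ie_i(Q^i\xi)^T$. Let G_i be τ_i times the difference of its columns i and i−1. By (11), ‖G_i‖_* ≤ C. If G_i(l) ≠ 0, then τ_i + K > ζτ_l. For large t this gives τ_i > ζ^{1/2}τ_l, and in particular 0 < i < L.

For 0 < i < L put i′ = ⌈ζ^{-1/2} min(i, L−i)⌉. Each value of i′ occurs at most four times. Concavity gives τ_{i′} ≥ ζ^{-1/2}τ_i, so **G_i vanishes on I_{i′}**.

Let I_* = I_{(L/2)′}, which has at least cL elements. For 0 ≤ k < P put

$$\sigma_i(k)=1_{k\ge i}-\frac1{|I_*|}\sum_{j\in I_*}1_{k\ge j}.$$

Then |σ_i| ≤ 1, and σ_i is supported on I_{i′}. Column 0 of Γ is zero, and $\sum_iG_i/\tau_i=0$ by periodicity. Therefore

$$\Gamma=\sum_{0<i<L}\tau_i^{-1}G_i\sigma_i^T.\tag{13}$$

**Step 3: the coordinates.** The table lists the types of coordinates. Each has a rational weight, to which its number of copies will be proportional. In row 1, i runs over a full period. Elsewhere 0 < i < L, 1 ≤ j ≤ L/2 and 0 ≤ h < K. Row 2 occurs with both signs.

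| Row | Weight | d | p |
|---|---|---|---|
| 1 | $\tau_i^{-2}$ | $\tau_iQ^i\xi$ | $\tau_i(Q^i\pi-e_i)$ |
| 2 | $\theta/(2\tau_i^2)$ | $4\tau1_{I_{i'}}\pm\tau_i\sigma_i$ | $\pm G_i/\theta$ |
| 3 | $\theta(\tau_{j-1}^{-1}-\tau_j^{-1})$ | $2\tau1_{I_j}$ | $-\frac\theta2\tau(\Delta\tau)1_{I_j^c}$ |
| 4 | $\theta(\tau_{j-1}^{-1}-\tau_j^{-1})$ | $2\tau_j1_{I_j^c}$ | $\frac\theta2\tau_{j-1}(\Delta\tau)1_{I_j}$ |
| 5 | $\theta/\tau_i^2$ | $2\tau_{i'}1_{I_{i'}^c}$ | 0 |
| 6 | $\tau_{j-1}^{-2}-\tau_j^{-2}$ | $2\tau1_{I_j+h}$ | 0 |
| 7 | $L/(30t^2)$ | $L\mathbf 1$ | 0 |
| 8 | $L^{-5}$ | $-\Lambda\mathbf 1$ | $(\tau-t)/2$ |

The signal is zero in rows 1–7. In row 8 it equals Λ, to be chosen in Step 4, so the iterate there is always zero.

At every time, each coordinate either has iterate larger than τ and p = 0, or has iterate zero and |p| < τ. For row 1 this follows from Lemma 5(a), since p = min(τ_i, ζτ)Qⁱπ and t is large. For row 2 it follows from Step 2, since d ≥ 2τ on I_{i′} and |p| ≤ C√t < t. The other rows are immediate.

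The selected weight is constant in time within each of the pairs of rows (1, 6), (2, 5) and (3, 4). For the first pair it equals K/t², by telescoping. So the total selected weight is a constant w_*, with

$$L/(30t^2)\le w_*\le L/(30t^2)+C.$$

Write [p, d] for the weighted sum of the matrices pdᵀ over all types, and similarly for other pairs. For the sums over rows 2–8 we claim

$$[p,p]_{2\text{–}8}\preceq C\theta\Omega+C_tLJ,\qquad[d,d]_{2\text{–}8}\preceq C\theta\Omega+C\theta^3\tau\tau^T+C_t(L^3+\Lambda^2L^{-5})J.\tag{14}$$

Subtract 4τ from d in row 2, and 2τ in rows 3 and 6. These rows have total weight at most Cθ/t = Cθ³, which accounts for the term ττᵀ. The means of the sequences account for the terms J. It remains to show that

$$\sum w\langle\Delta f,\varphi\rangle^2\le C\theta\|\varphi\|^2,$$

where f runs over the sequences p and the modified sequences d, and w is the weight.

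The types attached to level j (with j = i′ in rows 2 and 5) have total weight at most Cθ/τ_j². The contributions to Δf are as follows.

- Jumps of size at most Cτ_j at the ends of I_j or I_j + h. Each time occurs as such an end at most C times.
- Terms bounded by C on N_j. These are covered by (10).
- In row 2, the terms τ_iΔσ_i, which contribute at most Cθ(1 + L/|I_*|)‖φ‖².
- In row 2, the terms ΔG_i/θ, which contribute at most C(θt)⁻¹‖φ‖².
- In row 3, jumps of p of size at most Cθt at times 1 and L+1. These contribute at most Cθ³t‖φ‖².
- In row 4, terms bounded by Cθτ_j/L inside I_j. These contribute at most Cθ³‖φ‖².
- Row 8, which contributes at most L⁻⁴‖φ‖².

Since θ²t = 1, this proves (14).

**Step 4: balancing.** Define

$$D_0=\nu(I+\varepsilon\Omega)X,\qquad Y_0=\nu gWX(I-J/P)W^T,$$

$$D=D_0+\theta^2\tau\tau^T+\rho\mathbf 1^T+\mathbf 1\rho^T+C_2L^3J,\qquad Y=Y_0+C_1LJ .$$

We will choose C₁, then Λ and ρ ∈ ℝ^P, then C₂.

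First put

$$\Xi=[V,V]_1+2\Delta(D-X)\Delta^T+2[p,p]_{2\text{–}8},$$

which does not depend on Λ, ρ or C₂. By Lemma 5(b) and (8), the symbol of Δξ + π has modulus at most $5g|\hat\xi|/|1-q|$ for q ≠ 1. Also

$$\Delta(D-X)\Delta^T\preceq4g^2\Omega X+C\theta^2\Omega.$$

With (12) and (14), these bounds give Ξ ⪯ C₀g²ΩX + C_tLJ for large t. On the other hand, (8) gives Y₀ ⪰ (g/20)ΩX. As C₀ is absolute, a sufficiently small g and a sufficiently large C₁ = C₁(g, t, B) ensure

$$Y\succeq(8/B)\,\Xi,\qquad Y\succeq c\,\Omega,\qquad Y\succ0.\tag{15}$$

Next we compute [p, d]. By (13) and Lemma 5(b), rows 1 and 2 together contribute

$$\sum_i(Q^i\pi)(Q^i\xi)^T=\bar\pi\hat\xi(1)J-\Delta D_0-Y_0W^{-T},$$

where $\bar\pi$ is the mean of π. By telescoping, rows 3 and 4 contribute to entry (l, k), respectively,

$$-\theta^2(\Delta\tau)_l(\tau_k-\tau_l)_+\qquad\text{and}\qquad\theta^2(\Delta\tau)_l(\tau_l-\tau_k)_+ .$$

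Hence [p, d] + ΔD + YW^{-T} = (φ + Δρ)**1**ᵀ, where

$$\phi=\big(\bar\pi\hat\xi(1)+2(1-b)C_1L\big)\mathbf 1+\theta^2\tau\Delta\tau-\tfrac12\Lambda L^{-5}(\tau-t).$$

The mean of τΔτ is half the mean of (Δτ)², so it is at most 1/2. Also (1−b)L ≤ 1, and the mean of τ − t has order L. Thus some Λ with |Λ| ≤ C_tL⁴ makes the mean of φ zero.

Let ρ be the mean-zero solution of Δρ = −φ. Then ‖Δρ‖² ≤ C_tL³, so ρρᵀ ⪯ C_tL³Ω and

$$-(\rho\mathbf 1^T+\mathbf 1\rho^T)\preceq\theta\Omega+C_tL^3J .$$

Now [d, d]₁ = X. For q ≠ 1, the symbol of D₀ − X is at least $\varepsilon|\hat\xi|^2/(4|1-q|^2)$. Together with (14), this gives D ⪰ [d, d] for large t and large C₂ = C₂(g, t, B).

Write D − [d, d] as a sum of P matrices ddᵀ. Add these sequences as *free* types of weight 1, with p = 0. Including them, we have

$$[d,d]=D,\qquad[V,d]=-YW^{-T},\qquad[V,V]\preceq\Xi.\tag{16}$$

**Step 5: the matrix.** Let N ≥ PL⁵ be a common denominator of the weights. Take Nw copies of each type of weight w in the table. Take one copy of each free type, multiplied by √N, with a signal value so large that its iterate always exceeds τ.

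Exactly r = Nw_* + P coordinates are selected at each time, with strict margins. The signal has at most s = NL⁻⁵ + P nonzero entries. So r/s ≥ c_tL⁶.

Let **d** and **h** be the n × P matrices whose rows are the sequences d and −W⁻¹V. By (9), it remains to arrange M**d** = **h**. By (15) and (16),

$$E:=\mathbf h^T\mathbf d=NW^{-1}YW^{-T}\succ0,\qquad E\succeq(8/B)\mathbf h^T\mathbf h .$$

Let $\bar d=\mathbf d\mathbf 1/P$ be the average error. Put $o=\bar d/\|\bar d\|$ and Π = I − ooᵀ. Let T be the set of coordinates from row 1 with L ≤ i < 2L, and let P_T be the coordinate projection onto T.

We have |T| = NL/t² ≥ 14r, and $\bar d$ equals $t\hat\xi(1)/P$ on T. Row 7 and the formula for D give $c_tNL^3\le\|\bar d\|^2\le C_tNL^3$. Therefore

$$c_tL^{-4}\le\|P_To\|^2\le C_tL^{-4}.$$

For a small constant β, put

$$M_0=\Pi\,(L^{-4}I+\beta P_T)\,\Pi\preceq(B/2)I .$$

A 7r-sparse vector z vanishes on at least half of T, and there Πz = −⟨z, o⟩o. Hence

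$$z^TM_0z\ge L^{-4}\|\Pi z\|^2+\tfrac\beta2\langle z,o\rangle^2\|P_To\|^2\ge c_tL^{-4}\|z\|^2.\tag{17}$$

Let E₀ = **d**ᵀM₀**d**. Since $M_0\bar d=0$, we have E₀**1** = 0, and we may replace **d** in E₀ by $\tilde{\mathbf d}=\mathbf d(I-J/P)$. The formula for D gives $\|\tilde{\mathbf d}\|^2\le C_tNL^3$, while $\|P_T\tilde{\mathbf d}\|^2\le N\|X\|$. Thus

$$\|E_0\|\le N(C\beta+C_t/L).$$

By (8), WE₀Wᵀ ⪯ 9‖E₀‖Ω. For small β and large L, (15) now gives E ⪰ 6E₀.

Put **h**′ = **h** − M₀**d** and E′ = E − E₀ = **h**′ᵀ**d**, which is positive definite. Then

$$\mathbf h'^T\mathbf h'\preceq2\mathbf h^T\mathbf h+BE_0\preceq\tfrac B4E+BE_0\preceq\tfrac B2E' .$$

So the matrix

$$M=M_0+\mathbf h'E'^{-1}\mathbf h'^T$$

satisfies M**d** = **h** and M₀ ⪯ M ⪯ BI. In particular it inherits (17). It is positive definite, because the kernel of M₀ is spanned by $\bar d$ and $\bar d^TM\bar d=\mathbf 1^TE\mathbf 1/P^2>0$. We have constructed a strict orbit.

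For stability, apply Lemma 1 to the homogeneous frozen system, with the invertible matrix Φ = M^{1/2} and η = 0. There p(k) and d(k) have disjoint supports. The energy is at most a fixed multiple of f(k)², so by (4) it decays exponentially.

Finally, Λ ≠ 0. Otherwise every nonzero signal entry would always be selected. The error would then solve the homogeneous frozen system and tend to zero, contradicting row 7. So the coordinates of row 8 belong to the support and are never selected. Since g and t depend only on B, Lemma 3 follows. ∎

### F. Proof of Lemma 4

We add a few large signal entries whose transients steer the iteration towards the orbit.

**The transients.** Consider an always selected scalar coordinate with M = g ∈ (B/2, B). Let h_g be its error, with h_g(−1) = h_g(0) = 1. By (7), h_g decays exponentially. For k ≥ 1, h_g(k) is a polynomial of degree k in g. So all but countably many g satisfy $\inf_{k\ge1}|h_g(k)-1|>0$. Call these values *good*.

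By (1), the sequence σ_g(k) = h_g(k) − h_g(k−1)/2 has generating function

$$\hat\sigma_g(q)=\frac{1-bq}{2\chi_g(q)},\qquad\chi_g(q)=(1-q)(1-bq)+g(q-q^2/2).$$

This function has no zeros or poles in the closed unit disc. Consider the closed span of these functions over good g, in the uniform norm on that disc. By continuity and differentiation in g, it contains $\hat\sigma_gF^j$ for all j ≥ 0, where F = (q − q²/2)/χ_g.

The function F is injective near the closed disc. Indeed, it vanishes only at 0, and with ω = 1/q − 1/2,

$$1/F=g-b+\omega+\frac{2b-1}{4\omega}.$$

Equal values at ω ≠ ω′ require |ωω′| = |2b−1|/4 < 1/4, whereas |ω| ≥ 1/2 on the disc.

By Runge's theorem, polynomials in F therefore approximate every function holomorphic near the closed disc. So the closed span contains 1 and q. Taking coefficients and real parts, every real sequence supported on {0, 1} is a uniform limit of finite real combinations of good σ_g.

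**Steering.** Start the frozen system of the trap at zero, and add a forcing term to the equation for v(k). A suitable forcing at times 0 and 1 makes x(k) + v(k) agree with the orbit for all k ≥ 0.

By stability and strictness, any forcing uniformly close to this one still makes the prescribed supports the sets of r₀ largest entries, with a uniform margin. Choose such a forcing of the form $\sum_{j=1}^m\sigma_{g_j}(k)F_j$, with vectors F_j and good g_j.

**Replication.** Write r = Nr₀ + m′ with m ≤ m′ < m + r₀, and pad the sum to m′ terms with zero vectors F_j. Make N copies of every coordinate of the trap. Let M_N act as M on vectors whose copies agree, and as BI on their orthogonal complement.

Let z be 3r-sparse, and write z = z∥ + z⊥ for this decomposition. For large r, at most 6r/N ≤ 7r₀ original coordinates have more than N/2 nonzero copies. By Cauchy–Schwarz, the part of z∥ on the other coordinates has norm at most ‖z⊥‖. Hence

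$$\sqrt a\,\|z\|\le\|M_N^{1/2}z^\parallel\|+3\sqrt B\,\|z^\perp\|\le\sqrt{10\,z^TM_Nz}.$$

**Coupling.** Add m′ coordinates with signal value −1/ε and diagonal entries g_j. Couple the j-th symmetrically to every copy of the trap by the column −εF_j. Call the resulting matrix M′. For small ε it satisfies the stated bounds. For large r the sparsity is at most Ns₀ + m′ ≤ 2rs₀/r₀.

Freeze the supports as before, with the new coordinates always selected, and multiply the new errors and velocities by ε. In these variables, the new coordinates receive feedback with coefficients O(ε²), and the other coefficients do not depend on ε.

At ε = 0 this is an exponentially stable cascade that produces the chosen forcing. Exponential stability of a periodic linear system persists under small perturbations, so the solutions converge uniformly in k as ε → 0.

For small ε the old coordinates therefore keep their margin, and the new ones have magnitude at least c/ε for all k ≥ 1. The frozen run is thus the actual run of IAD from zero. ∎

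### G. Proof of Theorem 1

Take B = min(μ, 1)/2 and a = 40μ/κ, with κ large.

If γ > κ^{-1/4}, Lemma 2 gives an (a, r₀, 1)-trap with r₀ ≥ c min(γ, 1)²κ².

If γ ≤ κ^{-1/4}, take an even L between c′κ^{1/4} and 2c′κ^{1/4}, with c′ small. Lemma 3 gives an (a, r₀, s₀)-trap with r₀/s₀ ≥ cκ^{3/2}.

In either case apply Lemma 4 and put A = (M′/μ)^{1/2}. Every 3r-sparse z then satisfies (2/κ)‖z‖² ≤ ‖Az‖² ≤ ‖z‖², so κ_{3r} ≤ κ. ∎
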